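\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\reals}{\mathbb R}
\newcommand{\ints}{\mathbb Z}
\newcommand{\rats}{\mathbb Q}
\newcommand{\vor}{\operatorname{Vor}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On what the error curve of a lattice determines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that two lattices have the same probability of error in Gaussian noise of every variance $\sigma^2$ if and only if the Voronoi cell of one can be cut into finitely many polytopes and reassembled into that of the other by orthogonal transformations. The method also shows that every root lattice, and almost every lattice of each dimension, is determined among all lattices by its error curve, and that only for rectangular lattices is this curve an algebraic expression in the functions $\erf(a/\sigma)$.
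\end{abstract}

\section{Introduction}

The probability that a lattice decoder errs on the AWGN channel can be expanded in the \emph{moments} $\int\|x\|^{2m}dx$ of the Voronoi cell. McKilliam, Subramanian, Viterbo and Clarkson~\cite{MSVC} computed all of these moments for the root lattice $A_n$, and so obtained its \emph{error curve}, the probability of error as a function of the noise variance. We go in the opposite direction and ask how much of the cell can be recovered from its moments.

One operation clearly leaves every moment unchanged. We may cut the cell into pieces and rotate or reflect each piece about the origin. For example, the Voronoi cell of $A_3$ is a rhombic dodecahedron. Halving it perpendicular to a threefold axis and turning one half through $60^\circ$ produces the Voronoi cell of the hexagonal close packing. We prove that, in every dimension, this operation accounts for all coincidences of moments between convex polytopes with the origin in their interior. The corresponding statement for volume and arbitrary rigid motions is false in three dimensions, by Dehn's solution of Hilbert's third problem~\cite{Sah}. Our proof replaces the infinite sequence of moments by an equivalent finite list of distances.

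The moments carry the same information as the distribution of the distance from a random point to the lattice, which Ordentlich~\cite{Ordentlich} uses to bound the performance of random lattices. This distribution is also the first member of the infinite \emph{density fingerprint} of Edelsbrunner et al.~\cite{EHKSW}, who show that the whole fingerprint distinguishes generic periodic sets from one another. We find that the first member alone distinguishes a generic lattice from all other lattices. The analogous questions for the theta series have a long history~\cite{NRR}, and our finiteness and genericity statements are modelled on theorems of Kneser and Wolpert~\cite{Wolpert}. Polytopes can be reconstructed from their directional moments~\cite{GLPR}, but the error curve does not supply those.

The plan of the paper is as follows. Section~\ref{sec:lattices} collects facts about lattices and Section~\ref{sec:main} states the results. Section~\ref{sec:signature} defines the list of distances, which we call the signature, and computes it for $A_n$. Section~\ref{sec:recover} shows that the moments determine the signature, and Section~\ref{sec:dissect} turns equal signatures into a dissection. We apply the signature to closed formulae in Section~\ref{sec:formulae} and to the identification of lattices in Section~\ref{sec:unique}. A cancellation lemma is proved in the Appendix.

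\section{Lattices, Voronoi cells, and error curves}\label{sec:lattices}

A \emph{polytope} in $\reals^n$ will always be compact, convex and $n$-dimensional. For a polytope $P$ and $t>0$ put
\begin{equation}\label{eq:series}
M_P(m)=\int_P\|x\|^{2m}dx,\qquad
G_P(t)=\int_{tP}e^{-\|x\|^2}dx=t^n\sum_{m=0}^\infty\frac{(-t^2)^m}{m!}M_P(m).
\end{equation}
The series extends $G_P$ to an entire function. Let $\Lambda$ be an $n$-dimensional lattice, and let $V=\vor(\Lambda)$ be its closed Voronoi cell, taken in the span of $\Lambda$. With noise variance $\sigma^2$ the probability of correct lattice decoding is
\[
P_C(\Lambda)=\pi^{-n/2}G_V(t),\qquad t=\frac{1}{\sqrt2\,\sigma}.
\]
Two lattices have the \emph{same error curve} if these probabilities agree for all $\sigma>0$. By~\eqref{eq:series} they then have the same dimension and volume. The function $P_C$ is multiplicative over orthogonal sums. A lattice is \emph{rectangular} if it has an orthogonal basis.

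We use the following standard facts~\cite{SPLAG,Vallentin}. A vector $x\in\Lambda$ is \emph{relevant} if the bisector of $0$ and $x$ contains a facet of $V$. That facet is symmetric about $x/2$. A nonzero $x$ is relevant if and only if $\pm x$ are the only shortest vectors in $x+2\Lambda$. The relevant vectors form at most $2^n-1$ pairs, include the minimal vectors, and generate $\Lambda$.

Let $F$ be a face of $V$ of codimension $j$. The lattice points nearest to a relative interior point of $F$ are the vertices of a $j$-dimensional \emph{Delaunay face} $D(F)$. This is an inclusion reversing bijection onto the faces of the Delaunay tessellation that contain $0$. The point of the affine hull of $F$ nearest to the origin is the circumcentre of $D(F)$. The Delaunay edges at $0$ are given by the relevant vectors, and each two-dimensional Delaunay face is an acute triangle or a rectangle. By a theorem of Voronoi, only finitely many Delaunay tessellations occur in each dimension, when they are written in lattice coordinates and taken up to change of basis.

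A \emph{root lattice} is a lattice with integral inner products that is generated by vectors of squared length $2$. These are then exactly its relevant vectors. Every root lattice is an orthogonal sum of the \emph{irreducible} ones, $A_n$ ($n\geq1$), $D_n$ ($n\geq4$) and $E_n$ ($n=6,7,8$), whose determinants are $n+1$, $4$ and $9-n$.

\section{The main results}\label{sec:main}

\begin{theorem}\label{thm:dissect}
Let $P$ and $Q$ be polytopes in $\reals^n$, each with the origin in its interior. The following are equivalent.
\begin{enumerate}
\item[(a)] $M_P(m)=M_Q(m)$ for all $m\geq0$, that is, $G_P=G_Q$.
\item[(b)] $P$ and $Q$ have the same signature, as defined in Section~\ref{sec:signature}.
\item[(c)] $P$ and $Q$ can be dissected into polytopes $P_1,\dots,P_k$ and $Q_1,\dots,Q_k$ such that $Q_i=U_iP_i$ for some orthogonal matrices $U_i$.
\end{enumerate}
In particular, two lattices have the same error curve if and only if their Voronoi cells satisfy (c).
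\end{theorem}

The second result limits the finite formulae that could replace the series in~\cite{MSVC}. Let $K_0$ be the field of meromorphic functions generated over $\reals$ by $t$ and all $e^{-bt^2}$ with $b>0$. Let $K_d$ be obtained from $K_0$ by adjoining $G_P$ for every polytope $P$ in $\reals^1,\dots,\reals^d$. Thus $K_1$ is obtained by adjoining all the functions $\erf(at)$ with $a$ real.

\begin{theorem}\label{thm:formulae}
Regard $P_C(\Lambda)$ as a function of $t$.
\begin{enumerate}
\item[(a)] $P_C(\Lambda)$ is algebraic over $K_1$ if and only if $\Lambda$ is rectangular.
\item[(b)] If $\Lambda$ is an irreducible root lattice of dimension $n$, such as $A_n$, then $P_C(\Lambda)$ is transcendental over $K_{n-1}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:unique}
Let $\Lambda$ be an $n$-dimensional lattice and let $\Gamma$ be any lattice with the same error curve.
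\begin{enumerate}
\item[(a)] $\Lambda$ and $\Gamma$ have the same number of relevant vectors of each length.
\item[(b)] The number of possibilities for $\Gamma$, up to isometry, is bounded by a function of $n$.
\item[(c)] If $\Lambda$ is a root lattice, irreducible or not, then $\Gamma$ is isometric to $\Lambda$.
\item[(d)] If the entries on and above the diagonal of a Gram matrix of $\Lambda$ are algebraically independent over $\rats$, then $\Gamma$ is isometric to $\Lambda$.
\end{enumerate}
\end{theorem}

The hypothesis of (d) holds outside a set of Gram matrices of measure zero.

\section{The signature of a polytope}\label{sec:signature}

A \emph{letter} is a positive real number, and a \emph{word} is a finite sequence $w=(b_1,\dots,b_n)$ of letters. The \emph{orthoscheme} of $w$ is the simplex
\[
T_w=\big\{(\sqrt{b_1}\,t_1,\dots,\sqrt{b_n}\,t_n) \;:\; 1\geq t_1\geq\dots\geq t_n\geq0\big\}.
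\]
Decompositions into orthoschemes go back to Schl\"afli. They are standard in the theory of dissections~\cite{Hadwiger} and in the evaluation of Gaussian integrals~\cite{Ruben}. We need the version in which every orthoscheme starts at the origin.

Let $P$ be any polytope in $\reals^n$. The \emph{foot} of a face is the point of its affine hull nearest to the origin. A \emph{flag} is a chain of faces $P=F_0\supset F_1\supset\dots\supset F_n$ with $F_j$ of codimension $j$. Let $0=c_0,c_1,\dots,c_n$ be their feet. The step $c_j-c_{j-1}$ is parallel to $F_{j-1}$ and orthogonal to $F_j$. So the steps are mutually orthogonal, and their squared lengths are
\[
b_j=\|c_j\|^2-\|c_{j-1}\|^2 .
\]
We discard the flag if some $b_j$ is zero. Otherwise its word is $w=(b_1,\dots,b_n)$, and its orthoscheme is the convex hull of $c_0,\dots,c_n$, an image of $T_w$ under an orthogonal matrix. Put $\epsilon_j=1$ if $c_{j-1}$ and $F_{j-1}$ lie on the same side of the affine hull of $F_j$, and $\epsilon_j=-1$ if not. The \emph{sign} of the flag is $\epsilon_1\cdots\epsilon_n$. The \emph{signature} of $P$ is the formal integer combination of words
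\[
[P]=\sum_{\text{flags}}(\text{sign})\,(\text{word}).
\]

\begin{lemma}\label{lem:ortho}
Almost everywhere, the indicator function of $P$ is the signed sum of the indicator functions of the orthoschemes of its flags.
\end{lemma}
\begin{IEEEproof}
Form the pyramids with apex $0$ over those facets whose hyperplanes avoid $0$. Almost every ray from $0$ that meets $P\setminus\{0\}$ leaves $P$ through one facet with $\epsilon_1=1$. It either starts in $P$ or enters through one facet with $\epsilon_1=-1$. So the indicator of $P$ is almost everywhere the sum of the indicators of the pyramids, with signs $\epsilon_1$. This settles $n=1$. For larger $n$ apply the lemma to each facet within its own hyperplane, taking its foot as origin. This choice does not change the feet of the smaller faces.
\end{IEEEproof}

\begin{example}[The lattice $A_n$]
The cell $\vor(A_n)$ is the projection of the cube $[-\frac12,\frac12]^{n+1}$ onto the zero-sum hyperplane~\cite{MSVC}. It therefore consists of the zero-sum vectors whose coordinates differ by at most $1$. On a proper face a given set of $p\geq1$ coordinates is maximal, a given set of $q\geq1$ coordinates is minimal, and the two values differ by $1$. The foot has entries $q/(p+q)$ and $-p/(p+q)$ on these sets and $0$ elsewhere. It is in the relative interior of the face and has squared length $pq/(p+q)$, so all signs are positive.

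A flag is specified by an ordering of the coordinates and a path $(p_1,q_1),\dots,(p_n,q_n)$ that starts at $(1,1)$ and increases one entry by $1$ at each step. Writing $\rho_j=p_jq_j/(j+1)$, we obtain
\[
[\vor(A_n)]=(n+1)!\sum_{\text{paths}}(\rho_1,\rho_2-\rho_1,\dots,\rho_n-\rho_{n-1}).
\]
For instance,
\[
[\vor(A_2)]=12\,\big(\tfrac12,\tfrac16\big),\qquad
[\vor(A_3)]=48\,\big(\tfrac12,\tfrac16,\tfrac1{12}\big)+48\,\big(\tfrac12,\tfrac16,\tfrac13\big).
\]
Since $T_w$ has volume $\sqrt{b_1\cdots b_n}/n!$, these give the known volumes $\sqrt3$ and $2$.
\end{example}

\section{Recovering the signature from the moments}\label{sec:recover}

Write $I_w$ for $G_{T_w}$, with $I_w=1$ for the empty word. By Lemma~\ref{lem:ortho},
\begin{equation}\label{eq:expand}
[P]=\sum_w a_w\,w\quad\text{implies}\quad G_P=\sum_w a_wI_w .
\end{equation}
The function $I_w$ is the iterated integral
\begin{equation}\label{eq:iterated}
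I_w(t)=\int_{t\geq t_1\geq\dots\geq t_n\geq0}\;\prod_{j=1}^n\sqrt{b_j}\,e^{-b_jt_j^2}\;dt_n\cdots dt_1 .
\end{equation}
So, if $bu$ denotes the letter $b$ followed by the word $u$, then $\frac{d}{dt}I_{bu}=\sqrt b\,e^{-bt^2}I_u$. We show that these integrals are independent. The first lemma is a case of Liouville's theory of elementary integrals. The second uses the usual argument for iterated integrals~\cite{Chen,DDMS}.

\begin{lemma}\label{lem:exact}
Suppose $f\in K_0$ and $df/dt=\sum_b a_be^{-bt^2}$, a finite sum over distinct letters with real coefficients. Then every $a_b$ is zero.
\end{lemma}
\begin{IEEEproof}
Otherwise let $b$ be least with $a_b\neq0$. Subtracting a constant, we may assume that $f(t)\to0$ as $t\to+\infty$. Then, for some $\eta>0$,
\[
f(t)=-a_be^{-bt^2}g(t)\big(1+O(e^{-\eta t^2})\big),\qquad g(t)=e^{bt^2}\int_t^\infty e^{-bs^2}ds .
\]
Repeated integration by parts gives $g$ the asymptotic series $\sum_{j\geq0}(-1)^j(2j-1)!!\,(2b)^{-j-1}t^{-2j-1}$, which diverges for every $t$.

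On the other hand, $f$ is a quotient of finite sums of terms $p(t)e^{-ct^2}$ with $p$ a polynomial. Keeping the dominant term of each sum gives $f(t)=r(t)e^{-\beta t^2}(1+O(e^{-\eta t^2}))$, with $r$ a nonzero rational function and possibly a smaller $\eta$. Hence $\beta=b$, and the asymptotic series of $g$ is the Laurent series of $-r/a_b$ at infinity. That series converges for large $t$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:indep}
The functions $I_w$, for all words of all lengths, are linearly independent over $K_0$.
\end{lemma}
\begin{IEEEproof}
Suppose $\sum f_wI_w=0$ is a nontrivial relation. Choose it so that the greatest length $k$ of a word occurring is least, and then so that the number of words of length $k$ occurring is least. Clearly $k\geq1$. Divide so that one word of length $k$ has coefficient $1$. As $K_0$ is closed under differentiation, differentiating gives another relation over $K_0$. In it the coefficient of $I_u$ is
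\[
\frac{df_u}{dt}+\sum_b\sqrt b\,e^{-bt^2}f_{bu}.
\]
This relation has fewer words of length $k$ and none longer, so all its coefficients vanish. Taking $u$ of length $k$ shows that the corresponding $f_u$ are constants. Taking $u$ of length $k-1$ and applying Lemma~\ref{lem:exact} then shows that all these constants are zero. But one of them is $1$.
\end{IEEEproof}

Together with~\eqref{eq:expand} this proves that (a) and (b) of Theorem~\ref{thm:dissect} are equivalent. The position of the origin has not been used so far.

\section{From signatures to dissections}\label{sec:dissect}

Clearly (c) implies (a). To prove the converse by induction we work with several polytopes at once. A \emph{family} is a finite list of polytopes, each thought of as lying in its own copy of $\reals^n$. We write $+$ for concatenation of lists. Moments, signatures and the functions $G$ are added over the members of a family, and the equivalence of (a) and (b) persists.

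Write $\cP\sim\cQ$ if the members of $\cP$ and of $\cQ$ can be dissected into pieces that match one to one under orthogonal matrices. Taking common refinements shows that this is an equivalence relation. If two families have almost everywhere the same sum of indicator functions, then they are equivalent, as we see by cutting along the hyperplanes of all their facets. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:cancel}
Let $n\geq2$ and $\cP+\cA\sim\cQ+\cA$. Suppose that some member of $\cP$ has the origin in its interior and contains a point of greater norm than every point of every member of $\cA$. Then $\cP\sim\cQ$.
\end{lemma}

We would like to take for $\cA$ the orthoschemes of negative sign. These may reach as far from the origin as $\cP$ does, so we first deal separately with the outermost corners.

\begin{IEEEproof}[Proof that (a) implies (c)]
Let $\cP$ and $\cQ$ be nonempty families, all of whose members have the origin in their interior, with $G_{\cP}=G_{\cQ}$. We prove $\cP\sim\cQ$ by induction on $n$. If $n=1$, the signature lists the squared endpoints of the intervals with their multiplicities, and it suffices to cut every interval at $0$.

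Let $n\geq2$. The greatest norm $R$ of a point is the same for both families, because $R^2=\lim_m M(m)^{1/m}$. Take a small $\eta>0$. For each vertex $v$ of norm $R$ of a member $P$ of either family, put
\[
H_v=\{x:\langle x,v\rangle\geq(1-\eta)R^2\}.
\]
The polytope $P$ and the orthoschemes of its flags lie in the ball of radius $R$. An orthoscheme can meet the bounding sphere only at its last vertex. So we may choose one $\eta$, for all $P$ and $v$, with the following properties. The \emph{tips} $P\cap H_v$ of each $P$ are disjoint pyramids with apex $v$. The orthoscheme of a flag of $P$ meets $H_v$ only if the flag ends at $v$, and then it does so in a pyramid with apex $v$.

Identify the boundary of $H_v$ with $\reals^{n-1}$, placing the origin at $(1-\eta)v$. This point is interior to $P$, so it is interior to the base $B_v$ of the tip. The base of the pyramid cut from an orthoscheme depends, up to an orthogonal transformation of $\reals^{n-1}$, only on $\eta$ and the word $w$. Call it $S_w$. Restricting Lemma~\ref{lem:ortho} to $H_v$ gives an identity between pyramids with a common apex, and hence between their bases. A flag ends at a vertex of norm $R$ exactly when its letters sum to $R^2$. Therefore, if $[\cP]=\sum a_ww$, then
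\[
\sum_{\text{tips of }\cP}G_{B_v}=\sum_{w:\;b_1+\dots+b_n=R^2}a_wG_{S_w}.
\]
As $[\cP]=[\cQ]$, the tips of $\cQ$ give the same sum. By induction the two families of bases are equivalent in $\reals^{n-1}$. An orthogonal map between the boundaries of $H_v$ and $H_{v'}$ extends to an orthogonal map of $\reals^n$ taking $v$ to $v'$. Joining each piece of a base to its apex therefore shows that the two families of tips are equivalent in $\reals^n$.

Cut off the tips, leaving families $\cP_0$ and $\cQ_0$ in a ball of radius less than $R$. They have the same function $G$ and so the same signature. Let $\cA^+$ and $\cA^-$ be the families of positive and negative orthoschemes of $\cP_0$, and define $\cB^\pm$ likewise for $\cQ_0$. Lemma~\ref{lem:ortho} and the equality of signatures give
\[
\cP_0+\cA^-\sim\cA^+,\qquad \cQ_0+\cB^-\sim\cB^+,\qquad \cA^++\cB^-\sim\cB^++\cA^- .
\]
With $\cA=\cA^-+\cB^-$ it follows that $\cP_0+\cA\sim\cQ_0+\cA$. Restoring the tips gives $\cP+\cA\sim\cQ+\cA$. Every point of $\cA$ has norm less than $R$, so Lemma~\ref{lem:cancel} gives $\cP\sim\cQ$.
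\end{IEEEproof}

\section{Formulae for the probability of error}\label{sec:formulae}

We begin with two observations about a Voronoi cell $V$. The origin is interior to $V$, and the foot $x/2$ of each facet is interior to that facet. So $\epsilon_1=1$ in every flag, and $\epsilon_2=1$ when $n\geq2$. Regard each face as a polytope in its affine hull with its foot as origin. Then the following hold.
\begin{enumerate}
\item[(i)] The terms of $[V]$ beginning with $b$ become $\sum_F[F]$ when that letter is deleted. The sum is over the facets whose relevant vectors have squared length $4b$.
\item[(ii)] If some pair of faces $F_1\supset F_2$ gives the letters $b_1,b_2$, then some word beginning with $b_1,b_2$ has nonzero coefficient in $[V]$.
\end{enumerate}
For (ii), deleting $b_1,b_2$ from the terms beginning with them leaves $\sum[F_2]$, summed over all such pairs. This is nonzero because $\sum G_{F_2}>0$. When $n=2$ each $[F_2]$ is the empty word.

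Splitting the domain of integration in~\eqref{eq:iterated} shows that $I_uI_v$ is the sum of $I_w$ over all interleavings $w$ of $u$ and $v$, counted with multiplicity. This rule for multiplying words is the \emph{shuffle product}. Fix any total order on the letters in which $\frac12$ comes first. A nonempty word is a \emph{Lyndon word} if it lexicographically precedes all of its proper nonempty suffixes. Radford's theorem~\cite{Radford} states that the rational combinations of words, under the shuffle product, form a polynomial algebra freely generated by the Lyndon words.

By Lemma~\ref{lem:indep}, the functions $I_\ell$ with $\ell$ Lyndon are therefore algebraically independent over $K_0$. We call them the \emph{generators}. Each $I_w$ is a polynomial over $\rats$ in the generators, and each of its monomials uses exactly the letters of $w$, with their multiplicities. It follows that $K_d$ is generated over $K_0$ by the generators of length at most $d$. A polynomial in the generators is thus algebraic over $K_d$ only if it involves no longer generator.

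\begin{IEEEproof}[Proof of Theorem~\ref{thm:formulae}(a)]
For a rectangular lattice $P_C$ is a product of error functions. Conversely, suppose that $P_C(\Lambda)$ is algebraic over $K_1$ and $\Lambda$ is not rectangular. Removing a one-dimensional orthogonal summand divides $P_C$ by an error function. So we may assume that $n\geq2$ and $\Lambda$ has no such summand. The function $G_V$ is a polynomial in generators of length one. Expanding by the shuffle product and using Lemma~\ref{lem:indep}, we see that the coefficient of a word in $[V]$ is unchanged when its letters are permuted.

Let $x$ be a minimal vector and $F$ its facet. Suppose that every two-dimensional Delaunay face with edge $[0,x]$ is a rectangle. The facets adjacent to $F$ are then parallel to $x$, so $V\subseteq F+\reals x$. The opposite facet is $F-x$, so $V$ is the right prism between the two. All relevant vectors other than $\pm x$ are then orthogonal to $x$, and $\ints x$ is an orthogonal summand, contrary to assumption.

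So there is a Delaunay triangle with vertices $0,x,y$. Let $r$ be its circumradius, and let $\alpha$ and $\beta$ be the angles opposite $[0,x]$ and $[0,y]$. The triangle is acute, so $\alpha+\beta>\pi/2$. The facet of $y$ and the face dual to the triangle give a second letter $b_2$ with
\[
0<\sqrt{b_2}=r\cos\beta<r\sin\alpha=\|x\|/2 .
\]
By (ii) the letter $b_2$ occurs in $[V]$, and by the symmetry it begins some word of $[V]$. By (i) there is then a relevant vector shorter than $x$, which is impossible.
\end{IEEEproof}

Theorem~\ref{thm:formulae}(b) follows at once from the next lemma.

\begin{lemma}\label{lem:root}
Let $V$ be the Voronoi cell of an irreducible root lattice of dimension $n$. There are a Lyndon word $w$ of length $n$ and an integer $a>0$ such that $G_V-aI_w$ is a polynomial in the generators other than $I_w$.
\end{lemma}
\begin{IEEEproof}
We first show that all flags are positive. Let $D=D(F)$ be a Delaunay face. Its edges have squared length $2$, so reflection in the bisector of any edge preserves the lattice. It also fixes $F$ pointwise, and so preserves $D$. These reflections act transitively on the vertices of $D$. Hence the circumcentre of $D$ is its centroid, and lies in its relative interior.

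Now take a flag, and a vertex $z$ of $D(F_j)$ that is not in $D(F_{j-1})$. Since $\|z\|^2=2\langle z,c_j\rangle$,
\[
\|z-c_{j-1}\|^2-\|c_{j-1}\|^2=2\langle z,c_j-c_{j-1}\rangle .
\]
This is positive, because $c_j-c_{j-1}$ is normal to $D(F_{j-1})$ and points into $D(F_j)$. So $c_{j-1}$ is strictly nearer to $0$ than to $z$, as are the relative interior points of $F_{j-1}$. Thus $\epsilon_j=1$.

Every word of $[V]$ begins with $\frac12$. We exhibit one in which this letter does not recur, using the known Delaunay cells~\cite{CScells}. A regular $j$-simplex of edge $\sqrt2$ has squared circumradius $j/(j+1)$, so a chain of such faces gives the letters $b_j=1/(j(j+1))$.
\begin{itemize}
\item The lattices $A_n$, $E_7$ and $E_8$ have a regular simplex as a Delaunay cell.
\item The lattice $D_n$ has a cross-polytope of circumradius $1$. Its facets are simplices, and $b_n=1/n\leq\frac14$.
\item The lattice $E_6$ has a cell of squared circumradius $\frac43$ with a cross-polytope as a facet. This gives $b_5=\frac15$ and $b_6=\frac13$.
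\end{itemize}
Let $w$ be the word found and $a>0$ its coefficient. Every word of $[V]$ containing $\frac12$ only once is Lyndon, and so contributes just its own generator. If a word $u$ of length $n$ contains $\frac12$ more than once, then no monomial of $I_u$ contains $I_w$, because $u$ and $w$ have the same length but different letters.
\end{IEEEproof}

\section{Lattices determined by their error curves}\label{sec:unique}

We now prove Theorem~\ref{thm:unique}. The Voronoi cells of $\Lambda$ and $\Gamma$ have the same signature. We may assume $n\geq2$, since in one dimension the volume determines the lattice.

\begin{IEEEproof}[Proof of (a)]
By observation (i), the signature determines $\sum_FG_F$, summed over the facets whose relevant vectors have a given length. Each facet contains its foot in its relative interior, so $G_F(t)\to\pi^{(n-1)/2}$ as $t\to\infty$. The limit of the sum therefore counts these facets.
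\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
There are finitely many choices for the Delaunay tessellation of $\Gamma$ in lattice coordinates. By (a), there are then at most $(2^n-1)!$ ways to assign lengths to its edges. We claim that these data determine the quadratic form.

Let $q$ be the difference of two forms with the same data. It vanishes on the plane of directions of each two-dimensional Delaunay face. For a triangle this holds because the three side lengths agree. For a rectangle the two side lengths agree and the sides are orthogonal for both forms. A face of dimension at least three has three pairwise nonparallel facets, and a quadratic form vanishing on three distinct hyperplanes is zero. By induction $q$ vanishes on the directions of every face, so $q=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
By (a), all relevant vectors of $\Gamma$ have squared length $2$. Such a lattice is a root lattice~\cite{RS}, and the argument is short. The minimal squared length is $2$. So if $y\in x+2\Gamma$ and $y\neq\pm x$, then
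\[
\|x\|^2+\|y\|^2=2\big\|\tfrac{x+y}2\big\|^2+2\big\|\tfrac{x-y}2\big\|^2\geq8 .
\]
Every nonzero $x\in\Gamma$ with $\|x\|^2<4$ is therefore relevant and has squared length $2$. For relevant $x,y$ with $\langle x,y\rangle\geq0$, this forces $\|x-y\|^2=4-2\langle x,y\rangle$ to be $0$, $2$ or $4$. So inner products of relevant vectors are integers, and $\Gamma$ is a root lattice.

Write $\Lambda$ and $\Gamma$ as sums of irreducible root lattices. This gives two factorisations of the same polynomial in the generators. By Lemma~\ref{lem:root} each factor has degree one, with constant leading coefficient, in some generator, and so is irreducible. By unique factorisation the factors agree in pairs up to constant multiples.

Two proportional factors come from lattices of the same dimension $d$, by~\eqref{eq:series}. Both tend to $\pi^{d/2}$ as $t\to\infty$, so they are equal and the two lattices have the same determinant. The dimension and determinant identify an irreducible root lattice.
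\end{IEEEproof}

\begin{IEEEproof}[Proof of (d)]
Let $X_0$ and $Y_0$ be Gram matrices of $\Lambda$ and $\Gamma$, with $X_0$ as in the hypothesis. Identify lattice vectors with their coordinates in $\ints^n$. The equation $u^TX_0u=v^TX_0v$ forces $u=\pm v$, so every nonzero class modulo $2$ contains a relevant vector of $\Lambda$. For the classes of $e_i$ and $e_i+e_j$ the corresponding matrices $vv^T$ are linearly independent modulo $2$. They therefore form a basis of the rational symmetric matrices. Thus the squared lengths of the relevant vectors span over $\rats$ the same $n(n+1)/2$-dimensional space as the entries of $X_0$.

By (a) there is a bijection $\pm v\mapsto\pm\tilde v$ between the relevant vectors of $\Lambda$ and $\Gamma$ with $\tilde v^TY_0\tilde v=v^TX_0v$. The rational span of the entries of $Y_0$ therefore contains that space, and equals it by counting dimensions. So $Y_0=L(X_0)$ for an invertible rational linear map $L$ on symmetric matrices. Also $\det Y_0=\det X_0$. By algebraic independence, the equations
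\[
\tilde v^TL(X)\tilde v=v^TXv,\qquad \det L(X)=\det X
\]
hold for all symmetric $X$, since they hold at $X_0$.

The positive definite cone is a connected component of the set $\det X\neq0$ and contains both $X_0$ and $Y_0$. So $L$ maps this cone onto itself. A linear map on real symmetric matrices that preserves this cone and the determinant has the form $L(X)=B^TXB$ with $B$ real and invertible~\cite[Theorem~1]{Eaton}, a result that goes back to Frobenius. The first equation now gives $B\tilde v=\pm v$ for every relevant $v$. Both sets of relevant vectors generate $\ints^n$, so $B\ints^n=\ints^n$. As $Y_0=B^TX_0B$, the lattices are isometric.
\end{IEEEproof}

\section{Conclusion}

The error curve of a lattice determines its Voronoi cell exactly up to dissection by orthogonal transformations, and equality of two curves can be tested by comparing two finite signatures. This is enough to identify every root lattice and almost every lattice. For an arbitrary lattice we have shown only that the number of candidates is bounded in terms of the dimension. The signature also shows that the error curve of $A_n$ cannot be obtained algebraically from the Gaussian measures, at the same noise variance, of polytopes of smaller dimension.

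\appendix[Cancelling the auxiliary polytopes]

We prove Lemma~\ref{lem:cancel}. The exchange argument is due to Zylev~\cite{Zylev,Sah}. His theorem concerns transitive groups, whereas our pieces must keep their distance from the origin, so we have to find room for them at every radius.

Let $P$ be the given member of $\cP$. Let $Ru$ be the given point, with $\|u\|=1$. Choose $R_1<R_2<R$ such that $\cA$ lies in the ball of radius $R_1$. The segment from $0$ to $R_2u$ is interior to $P$. So for some $\gamma>0$ the polytope $P$ contains the sector
\[
\Sigma=\{r\theta:\ 0\leq r\leq R_2,\ \|\theta\|=1,\ \|\theta-u\|\leq2\gamma\}.
\]
Implied constants below depend only on $n$ and $R$. Let $\varepsilon\in(0,1)$ be small in terms of $n$, $R$ and $\gamma$. Cut the members of $\cA$ into polytopes, each lying in a rotated copy of the cone
\[
C=\{x:\ |x_i|\leq\varepsilon x_n\text{ for }i<n\}.
\]
We cancel these one at a time, absorbing the others into $\cP$ and $\cQ$. So we may assume that $\cA$ is a single polytope $A\subset C$.

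Fix a dissection that realises $\cP+A\sim\cQ+A$. Let $E$ be the union of the pieces of $P$ that it sends into $A$. It is enough to dissect $A$ and move its pieces into $P$, by orthogonal matrices, so that their interiors avoid $E$ and one another. For let $A'$ be the union of the moved pieces. The fixed dissection sends $A'$ onto a part $A''$ of $\cQ$. Writing $\cP-A'$ and $\cQ-A''$ for what remains, cut into polytopes, we have
\[
\cP\sim(\cP-A')+A\sim(\cQ-A'')+A\sim\cQ .
\]

To place the pieces, describe a nonzero point $r\theta$ by the pair $(r,\theta)$ in $[0,\infty)\times S^{n-1}$. Give this space the metric $|r-r'|+\|\theta-\theta'\|$, which orthogonal matrices preserve. For $0<\delta<\varepsilon$, cut $A$ by the hyperplanes $x_i=j\delta x_n$ ($i<n$) and $x_n=j\delta$, where $j\in\ints$. Every piece, with the origin omitted, has diameter at most $\kappa\delta$ in this metric, where $\kappa=O(1)$. Mark one nonzero point in each piece.

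The hyperplanes of the first kind divide $C$ into $O((\varepsilon/\delta)^{n-1})$ thin cones. In each thin cone the points with norm within $2\kappa\delta$ of a given $r\leq R$ have $x_n$ in an interval of length $O(\delta)$. So only $O((\varepsilon/\delta)^{n-1})$ marked points have norm within $2\kappa\delta$ of $r$.

Let $\bar E$ be the closure of $E\setminus\{0\}$ in this space. For each $r$, the set of $\theta$ with $(r,\theta)\in\bar E$ has spherical measure at most $\mu$, where $\mu=O(\varepsilon^{n-1})$ is the measure of the directions in $C$. For $r>0$ this holds because $E$ can be moved piecewise into $A$ and hyperplanes meet spheres in null sets. For $r=0$ it holds because $E$ is empty or conical near the origin.

If $\delta$ is small enough then, for every $r\in[0,R]$, the set of $\theta$ for which $(r,\theta)$ is within $2\kappa\delta$ of $\bar E$ has measure at most $2\mu$. Otherwise take counterexamples with $\delta_k\to0$ and $r_k\to r$. The directions belonging to infinitely many of these sets have measure at least $2\mu$, and each satisfies $(r,\theta)\in\bar E$, a contradiction. Fix such a $\delta$ with $\kappa\delta<\min(\gamma,R_2-R_1)$.

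Now place the pieces in turn. Suppose the marked point of the next piece has norm $r$. We seek a direction $\theta$ with $\|\theta-u\|\leq\gamma$ such that $(r,\theta)$ is farther than $2\kappa\delta$ from $\bar E$ and from the marked points of all pieces already placed. The excluded directions have measure at most
\[
2\mu+O\big((\varepsilon/\delta)^{n-1}\big)\,O(\delta^{n-1})=O(\varepsilon^{n-1}).
\]
Since $n\geq2$, for small $\varepsilon$ this is less than the measure of the cap $\|\theta-u\|\leq\gamma$. So a suitable $\theta$ exists. Rotate the piece so that its marked point goes to $r\theta$. The piece then lies in $\Sigma\subseteq P$, and meets $E$ and the earlier pieces at most in the origin. This proves the lemma.

\end{document}
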